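# Private Low-Rank Factorization in the Spectral Norm: Quadratic Variation Is the Threshold for Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay (2016) asked whether an $m\times n$ matrix under turnstile updates can be factorized in one pass and small space, with relative error in the spectral norm, under differential privacy and continual release. The guarantee stated there does not hold for unrestricted streams. We determine how much a stream may fluctuate before the task becomes hard.

We measure a stream by its *$p$-variation tail*, the matrix $p$-variation of what remains after the best $k$ directions are removed. Let $d=m+n$.

For $p=2$, we give a one-pass algorithm with $\widetilde O(dk)$ words of memory. At every time step it releases a private rank-$k$ factorization whose error is polylogarithmic times the tail, plus the near-optimal term $\widetilde O(\sqrt d/\varepsilon)$. Updates may have either sign and arrive in any order, and no spectral gap is needed.

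For every $p>2$, we show that even a $d^{o(1)}$ multiple of the tail requires $d^{2-o(1)}$ bits. This holds without privacy, for $k=1$, and against all one-pass algorithms.

## 1 Introduction

Covariance matrices, rating matrices and interaction graphs are large and sensitive, and their entries move in both directions. Linear sketches handle such data and are easy to make private. Their error, however, depends on the *Frobenius* norm of the tail. For a low-rank signal in full-rank noise, this can exceed the spectral norm of the noise by the square root of the dimension.

Upadhyay [Upa16] posed the problem of obtaining relative *spectral* error in this setting, and stated a $(1+\alpha)$-approximation by linear sketches of near-linear size. The proof uses $\|R\|_F\le\sqrt k\|R\|_2$ for a residual $R$ whose rank can exceed $k$. The statement itself is incompatible with the later lower bound of Kacham and Woodruff [KW23]. On the other hand, Price and Xun [PX24] showed that a nonlinear algorithm can find a well-separated top eigenvector when rows are only inserted. Two questions remain.

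> **(i)** On which turnstile streams is spectral low-rank factorization (LRF) possible in one pass and near-linear space?
>
> **(ii)** On those streams, can it be done privately and under continual release?

We give a sharp threshold for (i) on the scale of $p$-variations, and a positive answer to (ii).

### 1.1 Formal Problem Description

A stream $X=(X_1,\dots,X_T)$ is a sequence of $m\times n$ matrices of rank at most one, fixed in advance. Each is given as a pair of vectors. This covers signed updates to an entry, a row or a column, and covariance updates $\pm aa^{\mathsf T}$.

Write $X_I=\sum_{t\in I}X_t$, $A_t=X_{[1,t]}$ and $d=m+n$. Let $\|\cdot\|$ be the spectral norm, let $\Delta_k(A)$ be the $(k+1)$-st singular value, and put

$$\operatorname{sym}(A)=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}.$$

**Definition (variation and tail).** For $2\le p<\infty$, let

$$\nu_p(X)=\max_{\mathcal I}\Big\|\sum_{I\in\mathcal I}|\operatorname{sym}(X_I)|^p\Big\|^{1/p},\qquad \nu_\infty(X)=\max_I\|X_I\|,$$

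where $\mathcal I$ ranges over families of disjoint time intervals. The *rank-$r$ tail* at time $t$ is

$$\tau_{r,p}(t)=\min_{P,P'}\ \nu_p\Big(\big((\mathbb I-P)X_s(\mathbb I-P')\big)_{s\le t}\Big),$$

where $P,P'$ are orthogonal projections with $\operatorname{rank}P+\operatorname{rank}P'\le r$.

Thus $\nu_2^2$ is the largest value of $\|\sum X_IX_I^{\mathsf T}\|$ or $\|\sum X_I^{\mathsf T}X_I\|$. Both $\nu_2$ and $\nu_\infty$ are seminorms, being maxima of norms of block rows. Since $|B|^p\preceq\|B\|^{p-2}B^2$ for symmetric $B$,

$$\nu_\infty\le\nu_p\le\nu_\infty^{1-2/p}\nu_2^{2/p}\le\nu_2. \tag{1}$$

Hence $\Delta_r(A_t)\le\tau_{r,\infty}(t)\le\tau_{r,p}(t)\le\tau_{r,2}(t)$. The tail does not charge for any activity in the removed directions, including cancellation.

**Problem.** At every time $t$, output a factorization $M_t=U_t\Sigma_tV_t^{\mathsf T}$ of rank at most $k$ such that

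$$\|A_t-M_t\|\le\gamma\,\tau_{k,p}(t)+\text{(additive error)}.$$

The entire output sequence must be $(\varepsilon,\delta)$-differentially private. That is, for neighboring streams $X,X'$ and every event $E$, we require $\Pr_X[E]\le e^\varepsilon\Pr_{X'}[E]+\delta$.

**Granularity of privacy.** Two streams are *neighbors* if

$$\sum_{I\in\mathcal I}\|X_I-X'_I\|_F^2\le1$$

for every family $\mathcal I$ of disjoint intervals. This includes changing one update by Frobenius norm one. It also permits changing all updates. Two streams that write each entry once, in the same order, are neighbors exactly when $\|A_T-A'_T\|_F\le1$. This is the stronger of the two privacy levels in [Upa16].

### 1.2 Contributions of This Paper

**LRF under bounded quadratic variation.**

**Theorem 1** (informal statement of Theorem 5). *For $k\le r$, there is an efficient one-pass $(\varepsilon,\delta)$-differentially private algorithm using $\widetilde O(dr)$ words that, with high probability, outputs at every time $t$ a rank-$k$ factorization with*

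$$\|A_t-M_t\|\le\Delta_k(A_t)+\widetilde O\big(\tau_{r,2}(t)+\sqrt d/\varepsilon\big).$$

Taking $r=k$ solves the problem for $p=2$ with polylogarithmic $\gamma$. The algorithm does not need to know the tail.

**The exponent two cannot be increased.**

**Theorem 2** (informal statement of Corollary 16). *For every $p\in(2,\infty]$ and $\alpha>0$ there is $c>0$ such that any one-pass algorithm with error $d^c\,\tau_{1,p}(T)$ uses $\Omega(d^{2-\alpha})$ bits.*

In particular, the problem remains hard when *every intermediate matrix* is close to rank one, with the same leading right direction throughout.

*Remark.* The additive term in Theorem 1 is optimal up to logarithmic factors when $\delta\ll\varepsilon$. Take a single nonzero row or column with random entries in $\{0,\lfloor1/\varepsilon\rfloor\}$. Its tail is zero. Error $o(\sqrt d/\varepsilon)$ would reveal almost all of its entries, contrary to group privacy.

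### 1.3 Applications of Our Results

**Arbitrary signal with random noise.** Suppose the stream interleaves two kinds of updates. Signal updates are arbitrary, except that their rows lie in one unknown $k$-dimensional space. Noise updates are $\pm Z_t$ with independent random signs.

Put $v^2=\|\sum\operatorname{sym}(Z_t)^2\|$, which is at most $\mathbb E\|\sum\pm Z_t\|^2$. For each dyadic length, the block row of noise increments is a Rademacher series of variance $v^2$. Its norm is therefore $\widetilde O(v)$ with high probability [Tro15, Theorem 4.1.1]. An interval splits into at most two dyadic intervals of each length, so $\tau_{k,2}=\widetilde O(v)$. The error is thus within logarithmic factors of the spectral size of the accumulated noise, plus the privacy term.

**Private covariance with deletions.** Suppose vectors are inserted and some are later deleted. Let $M_+$ be the sum of $aa^{\mathsf T}$ over all insertions so far. A positive semidefinite stream $N$ satisfies $\sum_IN_I^2\preceq\|N_{[1,t]}\|N_{[1,t]}$. Removing the top $k$ eigenvectors of $M_+$ on both sides, and treating insertions and deletions separately, gives $\tau_{2k,2}\le2\lambda_{k+1}(M_+)$.

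We obtain continual release with error $\widetilde O(\lambda_{k+1}(M_+)+\sqrt n/\varepsilon)$ in $\widetilde O(nk)$ space. The privacy term matches that of the $n^2$-space mechanism of Dwork et al. [DTTZ14].

**Row streams.** If each row of $A$ is written once, then $\nu_2=\|A\|$ and $\tau_{k,2}=\Delta_k(A)$. In this special case Theorem 1 is a private relative-error guarantee.

### 1.4 Technical Overview

We lift the stream to a symmetric block matrix $\mathcal D$ containing its increments over all dyadic intervals. The norm of $\mathcal D$ is controlled by $\nu_2$. We would like to remove the small eigenvalues of $\mathcal D$, but its powers cannot be applied in one pass.

We therefore insert a matrix $\mathcal E$, equal to the identity plus a skew-symmetric matrix, chosen so that products with $\mathcal E\mathcal D$ refer only to the past. Resolvents of $\mathcal E\mathcal D$ at imaginary points are then computable in one pass and bounded for every stream. A high-order finite difference of these resolvents gives a filter with three properties:

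1. It changes $\mathcal D$ little in spectral norm.
2. It almost annihilates inputs of small spectral norm.
3. It is Lipschitz in Frobenius norm.

The last two properties show that the filtered matrix has small Frobenius norm, so a Gaussian sketch captures it. The third also gives privacy. A cascade of such sketches removes large directions, halving the error at each level.

For the lower bound, each row travels through $0\to x\to y+a\to a$, where $a$ is its final value. The masks $x,y$ have a cross-covariance $B$ whose symmetric part is the planted spike and whose skew part is random. A one-pass algorithm can in effect multiply by $B$, but not by $B^{\mathsf T}$. We exhibit directions in parameter space that move the spike and are almost invisible to every small-memory algorithm.

### 1.5 Comparison with Previous Works

| Work | Input | Guarantee in near-linear space | Private |
|---|---|---|---|
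| [CW09, BWZ16, Upa18] | turnstile | Frobenius tail | [Upa18] |
| [GLPW16] | row insertions | Frobenius tail | no |
| [HP14] | several passes, or i.i.d. samples | spectral, with a gap | with several passes |
| [PX24, KW24] | row insertions | $k=1$, with a gap | no |
| Theorem 1 | turnstile | spectral, $\widetilde O(\tau_{k,2})$, no gap | yes, continually |

Our algorithm has to be nonlinear. Price and Xun show that every mergeable summary, and hence every linear sketch, needs nearly quadratic space for such a guarantee even on row streams. When the tail undergoes heavy cancellation, the Frobenius guarantee of a linear sketch can be better than ours. Our logarithmic factors are large, and we have not optimized them.

### 1.6 Related Works

Jayaram and Woodruff [JW18] and Kallaugher and Price [KP20] showed that restrictions on a turnstile stream can save space. Gu et al. [GKTY26] analyze Oja's algorithm for i.i.d. matrix updates under a variance bound.

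Several of our ingredients have earlier sources:

- Releasing noisy dyadic sums is the binary tree mechanism [CSS11, DNPR10].
- Greedy selection of heavy directions follows Karnin and Liberty [KL15].
- The log-determinant potential is familiar from online row sampling [CMP16].
- Our dyadic decompositions are of Rademacher–Menshov type, as in [PX24].
- The lower bound adapts the van Trees method [GL95] and Fisher information bounds for short messages [BHÖ20].

The role of the exponent two was suggested by rough path theory [Lyo98]. There, beyond this exponent, the area swept out by a path becomes an independent parameter. The skew part of $B$ plays the role of that area.

## 2 Notations and Previous Known Results Used in This Paper

For the algorithm, pad the stream so that $T$ is a power of two. For a dyadic interval $J$, let $e(J)$ be its last element. If $|J|>1$, let $J^-,J^+$ be its earlier and later halves. The *cover* of $[1,t]$ is its partition into maximal dyadic intervals. For a projection $P$, write $\bar P=\mathbb I-P$.

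**Fact 3.** *There is a constant $C_0$ such that the following hold for $u\ge1$.*

(a) [LMPV17] *Let $F$ be a fixed matrix with $d$ rows. Let $G$ have $\ell$ columns and independent $\mathcal N(0,1/\ell)$ entries. With probability at least $1-2e^{-u}$, all unit vectors $w$ satisfy*
$$\big|\,\|(FG)^{\mathsf T}w\|-\|F^{\mathsf T}w\|\,\big|\le C_0\sqrt{u/\ell}\,\|F\|_F.$$
*If $\ell\ge4C_0^2u$, applying this to each row gives $\frac12\|F\|_F\le\|FG\|_F\le2\|F\|_F$ with probability at least $1-2de^{-u}$.*

(b) [Ver18] *A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+\sqrt{2u}$ with probability at least $1-e^{-u}$.*

(c) *If $W$ is a centered Gaussian vector with covariance at most $\mathbb I$, and $M$ takes at most $2^S$ values, then $\mathbb E\|\mathbb E[W\mid M]\|^2\le2S$.*

For (c), let an event have probability $\pi$, and let $\mu$ be the mean of $W$ given that event. Jensen's inequality gives $\pi e^{\|\mu\|^2}\le\mathbb Ee^{\langle\mu,W\rangle}\le e^{\|\mu\|^2/2}$. So $\|\mu\|^2\le2\ln(1/\pi)$, and we average over the values of $M$.

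**Fact 4** [DR14]. *For $\varepsilon<1$, adding Gaussian noise of standard deviation greater than $s\sqrt{2\ln(1.25/\delta)}/\varepsilon$ makes two vectors at distance at most $s$ $(\varepsilon,\delta)$-indistinguishable. Privacy parameters add under adaptive composition and are preserved by post-processing.*

## 3 Differentially Private Spectral LRF under Continual Release

Let $\varepsilon\le1$, let $\beta$ be the failure probability, and assume $\|X_t\|\le\Lambda$ with $\Lambda\ge1$. Set

$$L=\lceil C\log(2dT\Lambda/(\beta\delta))\rceil$$

for a sufficiently large constant $C$. There are at most $L$ dyadic lengths.

Replace each update by $\operatorname{sym}(X_t)$, keeping the names $X_t$ and $A_t$. Updates are now symmetric $d\times d$ matrices of rank at most two. Throughout this section, $I,J,K$ denote dyadic intervals.

**The filter.** Fix $I$, and consider matrices with $d\times d$ blocks indexed by the intervals $J\subseteq I$. For a symmetric stream $Y$, let $\mathcal D_I(Y)$ have block $(J,K)$ equal to $Y_{J\cap K}$, where $Y_\emptyset=0$.

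Let $\operatorname{dep}(J)$ count the intervals $K$ with $J\subseteq K\subseteq I$. Let $\mathcal K$ have blocks $\operatorname{dep}(J)\mathbb I$ at $(J^+,J^-)$ and $-\operatorname{dep}(J)\mathbb I$ at $(J^-,J^+)$, and zeros elsewhere. Put $\mathcal E=\mathbb I+\mathcal K$, so that $\|\mathcal E\|\le L$. Define

$$g_\eta(\mathcal D)=\mathcal D(\mathbb I-\mathrm i\eta\,\mathcal E\mathcal D)^{-1},\qquad f_\theta(\mathcal D)=\sum_{j=-L}^{L}c_j\,g_{j/\theta}(\mathcal D),\qquad c_j=(-1)^j\frac{\binom{2L}{L+j}}{\binom{2L}{L}}.$$

The terms for $j$ and $-j$ are complex conjugates, so $f_\theta(\mathcal D)$ is real.

**Deflation.** A *chain* is a sequence of orthogonal projections $P_1\preceq\dots\preceq P_T$. The deflated stream $Y^P$ has updates $\bar P_tY_t\bar P_t$.

---

**Figure 1: Variation-LRF**

**Initialization.** Set
$$\ell=rL^{24},\qquad\sigma=L^9/\varepsilon,\qquad\zeta=3\sigma\sqrt{d+L\ell},\qquad\lambda_a=2^{-a}LT\Lambda.$$
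There is a *level* for each $a\ge1$ with $\lambda_a\ge L^4\zeta$, so there are at most $L$ of them. Levels select unit vectors. Let $P^a_t$ project onto the span of the vectors selected by levels $1,\dots,a$ through time $t$. An additional level $0$ has $P^0=0$ and is always live. "Noise" means fresh independent $\mathcal N(0,\sigma^2)$ entries.

**Update rule.** At time $t$, process the live levels $a\ge1$ in increasing order. Write $\rho=\lambda_a/L^2$ and $Y=X^{P^{a-1}}$.

1. For every $I\ni t$, feed $Y_t$ to the computation of $F_IG_I$ (Lemma 7). Here $F_I$ is block row $I$ of $f_{\rho/L}(\mathcal D_I(Y))$. The matrix $G_I$ has $\ell$ columns of fresh $\mathcal N(0,1/\ell)$ entries.
2. For every $I$ ending at $t$, form $Z_I=F_IG_I+\text{noise}$.
   - If $\|Z_I\|_F>\rho\sqrt\ell/L$, *fail*.
   - While some unit $w$, orthogonal to all vectors selected by levels $1,\dots,a$, has $\|Z_I^{\mathsf T}w\|>4\rho$, select a maximizer. *Fail* if this level would select more than $\ell$ vectors in total.

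   A failure permanently stops this level and all later ones.
3. For every $I\ni t$, accumulate $C_I=X_I-X_I^{P^a}$. If $I$ ends at $t$, let $U$ be the Gram–Schmidt basis of the vectors defining $P_t^a$, and set
$$W_I=C_IU+\text{noise},\qquad \widehat C_I=W_IU^{\mathsf T}+UW_I^{\mathsf T}\bar P^a_t.$$

**Computing the factorization.** Take the last live level, and sum its matrices $\widehat C_I$ over the cover of $[1,t]$. For level $0$ this sum is zero. Output the rank-$k$ truncated SVD $M_t$ of the upper right $m\times n$ block.

---

**Theorem 5.** *Let $1\le k\le r\le d$. Variation-LRF has the following properties.*

1. *It uses $O(drL^{28})$ real words and $d\cdot\operatorname{poly}(r,L)$ operations per update.*
2. *Its entire output sequence is $(\varepsilon,\delta)$-differentially private.*
3. *With probability at least $1-\beta$, the original $m\times n$ matrices satisfy, for all $t\le T$,*
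$$\|A_t-M_t\|\le\Delta_k(A_t)+L^{14}\tau_{r,2}(t)+L^{30}\sqrt d/\varepsilon.$$

We first analyze the filter and deflation. We then prove correctness, and finally privacy.

### 3.1 The Filter

**Lemma 6.** *For real symmetric $\mathcal D,\mathcal D'$, the filter is well defined, and:*

(a) $\|f_\theta(\mathcal D)-\mathcal D\|\le L\theta$.

(b) $\|f_\theta(\mathcal D)-f_\theta(\mathcal D')\|_F\le L^3\|\mathcal D-\mathcal D'\|_F$.

(c) *If $\|\mathcal D\|\le\theta/(2L^2)$, then $\|f_\theta(\mathcal D)\|\le4^{-L}\theta$.*

*Proof.* Let $\eta\ne0$ be real. For a complex vector $x$, put $y=\mathcal Dx$ and $z=x-\mathrm i\eta\mathcal Ey$. The number $y^*x$ is real and $y^*\mathcal Ky$ is imaginary. Hence $\operatorname{Im}(y^*z)=-\eta\|y\|^2$, which gives

$$\|y\|\le\|z\|/|\eta|,\qquad\|x\|\le(1+L)\|z\|.$$

So $\mathbb I-\mathrm i\eta\mathcal E\mathcal D$ has an inverse of norm at most $1+L$, and $\|g_\eta(\mathcal D)\|\le1/|\eta|$. Part (a) follows because $c_0=1$, $g_0(\mathcal D)=\mathcal D$, $|c_j|\le1$ and $2\sum_{j=1}^L1/j\le L$.

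The matrix $(\mathbb I-\mathrm i\eta\mathcal D\mathcal E)^{-1}=\mathbb I+\mathrm i\eta\,g_\eta(\mathcal D)\mathcal E$ also has norm at most $1+L$. Moreover,

$$g_\eta(\mathcal D)-g_\eta(\mathcal D')=(\mathbb I-\mathrm i\eta\mathcal D\mathcal E)^{-1}(\mathcal D-\mathcal D')(\mathbb I-\mathrm i\eta\mathcal E\mathcal D')^{-1}.$$

Since $\sum_j|c_j|=4^L/\binom{2L}L\le2\sqrt L$, part (b) follows.

For (c), we have $\|j\mathcal E\mathcal D/\theta\|\le1/2$ for $|j|\le L$. Expand each inverse as a Neumann series. The finite-difference identity $\sum_jc_jj^s=0$ for $0\le s<2L$ cancels the first $2L$ terms. The remainder has norm at most $2\sqrt L\,\|\mathcal D\|\,2^{1-2L}\le4^{-L}\theta$. ∎

**Lemma 7.** *The product $F_IG_I$ can be computed in one pass over $I$ with $O(L^2d\ell)$ words.*

*Proof.* Define $\mathcal R$ by $(\mathcal Rx)_t=\sum_{J\ni t}x_J$, with $J\subseteq I$. Then $\mathcal D_I(Y)=\mathcal R^{\mathsf T}\operatorname{diag}(Y_t)\mathcal R$.

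Let $n_{ts}$ count the intervals $J\subseteq I$ containing both $t$ and $s$. Block $(t,s)$ of $\mathcal R\mathcal R^{\mathsf T}$ is $n_{ts}\mathbb I$. The same block of $\mathcal R\mathcal K\mathcal R^{\mathsf T}$ is $\operatorname{sign}(t-s)n_{ts}\mathbb I$, since only the smallest such interval contributes. Thus $\mathcal R\mathcal E\mathcal R^{\mathsf T}$ is block lower triangular.

Let $x=(\mathbb I-\mathrm i\eta\mathcal E\mathcal D_I(Y))^{-1}G_I$ and $y=\mathcal Rx$. Applying $\mathcal R$ to the equation for $x$ gives

$$(\mathbb I-\mathrm i\eta\,n_{tt}Y_t)\,y_t=\sum_{J\ni t}\Big((G_I)_J+2\mathrm i\eta\sum_{s\in J,\ s<t}Y_sy_s\Big). \tag{2}$$

Keep one $d\times\ell$ register for each parenthesis on the right. It is sampled when $J$ begins and discarded when $J$ ends. The matrix on the left is invertible because $Y_t$ is symmetric. It is a perturbation of the identity of rank at most two, so solving for $y_t$ takes $O(d\ell)$ operations.

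Block $I$ of $g_\eta(\mathcal D_I(Y))G_I$ equals $\sum_{t\in I}Y_ty_t$, which we accumulate. Do this for all $2L+1$ values of $\eta$. ∎

This accounts for $O(L^4d\ell)$ words over all levels and open intervals.

In step 3, each partial sum $C$ satisfies $\bar PC\bar P=0$ for the current projection $P=UU^{\mathsf T}$. Hence

$$C=(CU)U^{\mathsf T}+U(CU)^{\mathsf T}\bar P, \tag{3}$$

and it suffices to store $CU$. Each level keeps only the latest $\widehat C_I$ of each length, in factored form. All SVDs are of factored matrices of rank $\operatorname{poly}(r,L)$. This proves part 1 of Theorem 5.

### 3.2 Deflation

For a symmetric stream $Y$ and a chain $P$, define

$$\widetilde Y_J=\bar P_{e(J)}Y_J\bar P_{e(J)},\qquad\omega_I(Y,P)=\Big\|\sum_{J\subseteq I}\widetilde Y_J^2\Big\|^{1/2},\qquad q_I(Y,w)=\Big(\sum_{J\subseteq I}\|Y_Jw\|^2\Big)^{1/2}.$$

Both $\omega_I$ and $q_I$ are seminorms in $Y$.

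Put $\Pi_J=P_{e(J)}-P_{e(J^-)}$ for $|J|>1$. For intervals of equal length these are mutually orthogonal projections. If $t\in K$, the intervals $J^+$ with $J\subseteq K$ and $t\in J^-$ partition $(t,e(K)]$. Therefore

$$\bar P_t=\bar P_{e(K)}+\sum_{J\subseteq K:\ t\in J^-}\Pi_J. \tag{4}$$

**Lemma 8.**

(a) $\|\mathcal D_I(Y^P)\|\le L^3\min\{\nu_2(Y|_I),\ \omega_I(Y,P)\}$.

(b) $\|\mathcal D_I(Y^P)\|_F^2\le2L^5\sum_{J\subseteq I}\|\widetilde Y_J\|_F^2$.

(c) *If $q_K(Y,w)\le\alpha\|w\|$ for all $K\subseteq I$ and all $w\in\ker P_{e(K)}$, then $\omega_I(Y,P)\le L\alpha$.*

*Proof.* Define $\mathcal M$ by $\mathcal M_{K,K}=\bar P_{e(K)}$ and $\mathcal M_{J^-,K}=\Pi_J$ for $J\subseteq K$, with all other blocks zero. Equation (4) says that $\operatorname{diag}(\bar P_t)\mathcal R=\mathcal R\mathcal M$. Thus

$$\mathcal D_I(Y^P)=\mathcal M^{\mathsf T}\mathcal D_I(Y)\mathcal M=\mathcal M^{\mathsf T}\widetilde{\mathcal D}\mathcal M,$$

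where $\widetilde{\mathcal D}$ has blocks $\widetilde Y_{J\cap K}$. The second equality uses two facts. Block row $J$ of $\mathcal M$ has its range in $\ker P_{e(J)}$, and $\bar P_{e(J)}\bar P_{e(K)}=\bar P_{e(K)}$ for $J\subseteq K$.

Group rows and columns by interval length, obtaining at most $L\times L$ groups. Each group of $\mathcal M$ has norm at most one, by orthogonality of the $\Pi_J$. So $\|\mathcal M\|\le L$.

Each group of $\mathcal D_I(Y)$ is, up to transposition, a direct sum of block rows $[Y_J]$ over disjoint intervals. It has norm at most $\nu_2(Y|_I)$. Likewise, each group of $\widetilde{\mathcal D}$ has norm at most $\omega_I(Y,P)$. This proves (a). Each $\widetilde Y_J$ occurs at most $2L$ times in $\widetilde{\mathcal D}$, which proves (b).

For (c), note that $e(J)\in K^-$ implies $J\subseteq K^-$. For a unit vector $w$, equation (4) gives

$$\|\widetilde Y_Jw\|\le\|Y_J\bar P_{e(I)}w\|+\sum_{K\subseteq I:\ J\subseteq K^-}\|Y_J\Pi_Kw\|.$$

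Take the $\ell_2$ norm over $J$. The first term contributes at most $\alpha$. The intervals $K$ of any one length contribute at most

$$\Big(\sum_Kq_{K^-}(Y,\Pi_Kw)^2\Big)^{1/2}\le\alpha\Big(\sum_K\|\Pi_Kw\|^2\Big)^{1/2}\le\alpha.$$

Summing over lengths proves (c). ∎

The next lemma turns a spectral bound on the deflated signal into a Frobenius bound. A rank argument does not suffice, because deflation moves the signal subspace over time.

**Lemma 9.** *Let $V$ have at most $r$ orthonormal columns. Put $N_t=(\mathbb I-VV^{\mathsf T})X_t(\mathbb I-VV^{\mathsf T})$ and $H=X-N$. Suppose that $\lambda\ge1$, $\omega_I(X,P)\le2\lambda$ and $\nu_2(N|_I)\le\lambda/L^2$. Then*

$$\|\mathcal D_I(H^P)\|_F\le L^5\sqrt r\,\lambda.$$

*Proof.* Lemma 8(c), with $\alpha=\sqrt L\,\nu_2(N|_I)$, gives $\omega_I(N,P)\le\lambda$. Hence $\omega_I(H,P)\le3\lambda$.

Set $\mu=1/(4T^2\Lambda)$ and

$$Q_t=V^{\mathsf T}\bar P_tV+\mu^2\mathbb I,\qquad\Theta_t=\bar P_tVQ_t^{-1}V^{\mathsf T}\bar P_t.$$

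The SVD of $\bar P_tV$ shows that $0\preceq\Theta_t\preceq\mathbb I$ and $\|(\mathbb I-\Theta_t)\bar P_tV\|\le\mu/2$.

The matrices $Q_t$ decrease with $t$. By (4) and Cauchy–Schwarz, every $t\in I$ satisfies

$$\Theta_t\preceq\Xi:=L\Big(\Theta_{e(I)}+\sum_{J\subseteq I,\ |J|>1}\Pi_JVQ_{e(J^-)}^{-1}V^{\mathsf T}\Pi_J\Big).$$

Using $1-x\le-\ln x$, the term for $J$ has trace

$$\operatorname{tr}\big[Q_{e(J^-)}^{-1}(Q_{e(J^-)}-Q_{e(J)})\big]\le\ln\det Q_{e(J^-)}-\ln\det Q_{e(J)}.$$

Over intervals of one length, these differences sum to at most $r\ln(1+\mu^{-2})\le rL$. Thus $\operatorname{tr}\Xi\le rL^3$.

We have $H_J=VB_J^{\mathsf T}+B_JV^{\mathsf T}$, where $B_J=(\mathbb I-\frac12VV^{\mathsf T})X_JV$ and $\|B_J\|_F\le2T\Lambda$. With $\Theta=\Theta_{e(J)}$, write

$$\widetilde H_J=\widetilde H_J\Theta+\Theta\widetilde H_J(\mathbb I-\Theta)+(\mathbb I-\Theta)\widetilde H_J(\mathbb I-\Theta).$$

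This gives $\|\widetilde H_J\|_F\le2\|\widetilde H_J\Theta\|_F+\mu\|B_J\|_F$. Since $\Theta^2\preceq\Xi$ and there are at most $2T$ intervals,

$$\sum_J\|\widetilde H_J\|_F^2\le8\operatorname{tr}\Big(\Xi\sum_J\widetilde H_J^2\Big)+1\le73\,rL^3\lambda^2.$$

Lemma 8(b) completes the proof. ∎

### 3.3 Correctness

Given the randomness of the earlier levels, all matrices $F_I$ of a level are fixed and independent of its matrices $G_I$. Apply Fact 3 with $u=L$, and take a union bound over levels and intervals. With probability at least $1-\beta$, both conclusions of Fact 3(a) hold for every sketch, and every noise matrix has norm at most $\zeta$. We assume this event. At every level, $\zeta\le\rho/L^2$.

**Lemma 10.** *If $Z_I$ passes the Frobenius test in step 2, then every unit $w$ satisfies*

$$\big|\,\|Z_I^{\mathsf T}w\|-q_I(Y,w)\,\big|\le3\rho. \tag{5}$$

*If level $a$ is live after time $t$, then $\omega_I(X,P^a)\le\lambda_a$ for all $I\subseteq[1,t]$.*

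*Proof.* Passing the test implies $\|F_I\|_F\le2(\|Z_I\|_F+\zeta\sqrt\ell)\le4\rho\sqrt\ell/L$. The deviation in Fact 3(a) is therefore at most $4C_0\rho/\sqrt L\le\rho$. The noise contributes at most $\rho$. By Lemma 6(a), $F_I$ is within $\rho$ of block row $I$ of $\mathcal D_I(Y)$, which is $[Y_J]_{J\subseteq I}$. This proves (5).

The second claim is immediate for $a=0$. For $a\ge1$, the selection rule and (5) give $q_K(Y,w)\le7\rho\|w\|$ for all $K\subseteq I$ and $w\in\ker P^a_{e(K)}$. By Lemma 8(c), $\omega_I(Y,P^a)\le7L\rho\le\lambda_a$. Finally, $P^{a-1}_s\preceq P^a_{e(J)}$ for $s\in J$, so $\omega_I(Y,P^a)=\omega_I(X,P^a)$. ∎

**Lemma 11.** *Every level with $\lambda_a\ge L^9\tau_{r,2}(t)$ is live after time $t$.*

*Proof.* Let $VV^{\mathsf T}$ be the direct sum of the two projections attaining $\tau=\tau_{r,2}(t)$. Decompose $X=H+N$ as in Lemma 9. By induction, level $a-1$ is live after time $t$. Write $P=P^{a-1}$ and $\lambda=\lambda_a$. For $I\subseteq[1,t]$, Lemmas 8–10 give

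$$\|\mathcal D_I(N^P)\|\le L^3\tau\le\lambda/L^6,\qquad\|\mathcal D_I(H^P)\|_F\le L^5\sqrt r\,\lambda. \tag{6}$$

The filter parameter is $\theta=\lambda/L^3$, so Lemma 6(c) applies to $\mathcal D_I(N^P)$. Together with Lemma 6(b), this yields

$$\|F_I\|_F\le L^8\sqrt r\,\lambda+\sqrt{2dT}\,4^{-L}\theta\le2\rho\sqrt\ell/L^2.$$

Hence $\|Z_I\|_F\le5\rho\sqrt\ell/L^2$, and the Frobenius test passes.

Now let $I$ belong to the cover of $[1,t]$. A vector $w$ chosen for some $K\subseteq I$ has $q_I(Y,w)\ge q_K(Y,w)>\rho$ by (5). By (6), $q_I(N^P,w)\le\rho/2$, so $q_I(H^P,w)\ge\rho/2$.

The vectors chosen by one level are orthonormal. Their values $q_I(H^P,w)^2$ therefore sum to at most $\|\mathcal D_I(H^P)\|_F^2$. So there are at most $4rL^{14}$ of them for each interval of the cover, and at most $4rL^{15}<\ell$ in total. ∎

*Proof of part 3 of Theorem 5.* Let $a$ be the last live level at time $t$. Level $a+1$ either does not exist or has failed. By Lemma 11,

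$$\lambda_a\le2\max\{L^9\tau_{r,2}(t),\ L^4\zeta\}.$$

For $I$ in the cover, $X_I-C_I=X_I^{P^a}$ is a block of $\mathcal D_I(X^{P^a})$. Its norm is at most $L^3\lambda_a$ by Lemmas 8(a) and 10. By (3), $\|\widehat C_I-C_I\|\le2\zeta$.

The untruncated estimate therefore has error at most $E=L^4\lambda_a+2L\zeta$. By Weyl's inequality, its rank-$k$ truncation has error at most $\Delta_k(A_t)+2E$. Substituting the parameters and using $r\le d$ gives the bound. ∎

### 3.4 Privacy

**Lemma 12.** *Variation-LRF is $(\varepsilon,\delta)$-differentially private.*

*Proof.* No level depends on a later one. We may therefore generate the output in at most $2L$ stages, ordered by level rather than by time.

The first stage for level $a$ releases $Z_I$ for every $I$ that ends while level $a-1$ is live, even if level $a$ has failed. These releases and the earlier ones determine $P^a$, the bases $U$ and the failure time. The second stage releases the matrices $W_I$. The output is a function of all releases.

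Fix neighbors $X,X'$ and the outputs of the earlier stages. The relevant chain $P$ is then the same for both streams. Symmetrization doubles squared Frobenius norms, so Lemma 8(b) gives

$$\sum_I\|\mathcal D_I((X-X')^P)\|_F^2\le2L^5\sum_I\sum_{J\subseteq I}\|X_J-X'_J\|_F^2\le4L^7. \tag{7}$$

In a first stage, Lemma 6(b) implies $\sum_I\|F_I-F'_I\|_F^2\le4L^{13}$. Use the same matrices $G_I$ in both executions. By Fact 3(a), except with probability $\delta/(4L)$,

$$\sum_I\|(F_I-F'_I)G_I\|_F^2\le16L^{13}\le L^{14}.$$

In a second stage, (7) gives $\sum_I\|(C_I-C'_I)U\|_F^2\le4L+8L^7\le L^{14}$.

By Fact 4 and $\sigma=L^9/\varepsilon$, each stage is $(\varepsilon/(2L),\delta/(2L))$-private. Composition finishes the proof. ∎

This completes the proof of Theorem 5. Multiplying the stream by a large factor and dividing the output by it gives the non-private form.

**Corollary 13.** *If $T,\Lambda\le\operatorname{poly}(d)$, then $\widetilde O(dk)$ words suffice, with high probability, for error $\operatorname{polylog}(d)\,\tau_{k,2}(t)+1/\operatorname{poly}(d)$ at all times.*

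*Remark (precision).* Theorem 5 is stated in exact arithmetic. For Corollary 13, the state between updates can be rounded to $O(L)$ bits per word. Rounding a register in (2) amounts to perturbing $G_I$ on the intervals covering the rest of $J$. Since $\|g_\eta\|$ is polynomially bounded, rounding adds negligible error to $Z_I$ and $W_I$. The chains are defined by the spans of the rounded vectors, and the counting argument in Lemma 11 has room for that change.

## 4 A Space Lower Bound beyond Quadratic Variation

In this section an algorithm may use free randomness and unlimited computation. It keeps $S$ bits between updates, and its output may have any rank.

**Theorem 14.** *There are constants $c,C>0$ such that, for $C\le b\le n$, some distribution on streams of $T=3bn$ row updates to a $bn\times n$ matrix has the following properties.*

1. *With probability $1-o(1)$ as $n\to\infty$, we have $\tau_{1,p}(T)\le C\sqrt n\,b^{1/p}$ for all $p\in[2,\infty]$.*
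2. *Any one-pass algorithm that outputs $\widehat A$ with $\|\widehat A-A_T\|\le c\sqrt{bn}$ with probability at least $2/3$ has $S\ge cn^2/b^4-n$.*

**The distribution.** Draw $\xi\sim\mathcal N(0,\mathbb I_n/n)$. Independently, draw a skew-symmetric matrix $\Psi$ with independent $\mathcal N(0,1/(100n))$ entries above the diagonal. Put

$$v=e_1+\xi,\qquad B=\Psi+\tfrac1{200}vv^{\mathsf T}.$$

Call $(\xi,\Psi)$ *admissible* if $\|\xi\|<3$ and $\|\Psi\|<0.4$. In that case $\|B\|<1/2$. If the pair is not admissible, use the zero stream. By Fact 3(b), the stronger bounds $\|\xi\|\le2$ and $\|\Psi\|\le0.3$ hold with probability $1-e^{-\Omega(n)}$.

Generate the $bn$ rows independently as follows. Draw centered jointly Gaussian $x,y\in\mathbb R^n$ with $\mathbb Exx^{\mathsf T}=\mathbb Eyy^{\mathsf T}=\mathbb I$ and $\mathbb Eyx^{\mathsf T}=B$. Independently, let $a=\frac1{10}g_0v+g/\sqrt b$, where $g_0\in\mathbb R$ and $g\in\mathbb R^n$ are independent standard Gaussians. The row receives the three updates

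$$s_1=x,\qquad s_2=y-x+a,\qquad s_3=-y.$$

Divide the rows into $b$ blocks of $n$ rows, streamed one block after another. Within a block, present all updates $s_1$, then all $s_2$, then all $s_3$.

The covariance $\Sigma$ of $(s_1,s_2,s_3)$ has blocks $\Sigma_{jl}=\mathbb Es_js_l^{\mathsf T}$ given by

$$\Sigma_{11}=\Sigma_{33}=\mathbb I,\quad\Sigma_{22}=(2+1/b)\mathbb I,\quad\Sigma_{21}=\Sigma_{32}=B-\mathbb I,\quad\Sigma_{31}=-B. \tag{8}$$

The spike cancels from $\Sigma_{22}$ because $B+B^{\mathsf T}=vv^{\mathsf T}/100$. Also, $(x,y,a)=(s_1,-s_3,s_1+s_2+s_3)$ has covariance at least $\mathbb I/b$, so $\Sigma\succeq\mathbb I/(9b)$.

The next lemma captures the difference between multiplying by $B$ and by $B^{\mathsf T}$.

**Lemma 15.** *Let $(u,f)$ be a centered Gaussian vector with covariance $\Sigma\succeq\mathbb I/\kappa$. Fix a vector $z_0$ of the same dimension as $f$. For small $h$, let $\mathbb E_h$ refer to the law in which $z_0h^{\mathsf T}$ is added to $\mathbb Efu^{\mathsf T}$ and both marginals are unchanged.*

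*Let $(U,F)$ consist of $n$ independent rows with this law. Suppose $M=M(U)$ takes at most $2^S$ values. Let $\phi(M,F)$ be a vector of the same dimension as $u$, with $\|\phi\|\le1$. Then, at $h=0$,*

$$\Big|\sum_i\frac{\partial}{\partial h_i}\mathbb E_h\phi_i\Big|\le2\kappa\|z_0\|\sqrt{S+n}.$$

*Proof.* Write $\Sigma^{-1}(u,f)=(r_u,r_f)$ and $z=\langle z_0,r_f\rangle$. The gradient in $h$ of the log density of one row is $r_uz-\mathbb Er_uz$. Since $\mathbb E[(r_u,r_f)(u,f)^{\mathsf T}]=\mathbb I$, the variable $z$ is uncorrelated with $u$. Also, $\operatorname{Var}z\le\kappa\|z_0\|^2$.

Let $\Gamma=\operatorname{Cov}(u\mid f)$, and write $u=\mathbb E[u\mid f]+\Gamma^{1/2}w$. Then $w$ is standard Gaussian and independent of $f$. Moreover, $r_u=\Gamma^{-1/2}w$ and $\|\Gamma^{-1/2}\|\le\sqrt\kappa$.

The variable $z$ is a linear function of $f$ plus $\langle\vartheta,w\rangle$, for some vector $\vartheta$. Split $w=w_\parallel+w_\perp$, where $w_\parallel$ is the projection onto the span of $\vartheta$. Stack the $n$ rows into $W_\parallel$, $W_\perp$ and $\mathbf z$. The quantity to be bounded is

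$$\mathbb E\big\langle\Gamma^{-1/2}\phi,\ W_\parallel^{\mathsf T}\mathbf z-\mathbb EW_\parallel^{\mathsf T}\mathbf z\big\rangle+\mathbb E\big\langle\Gamma^{-1/2}\phi,\ W_\perp^{\mathsf T}\mathbf z\big\rangle.$$

The vector $w_\parallel$ lies on a fixed line. Hence $\mathbb E\|W_\parallel^{\mathsf T}\mathbf z-\mathbb EW_\parallel^{\mathsf T}\mathbf z\|^2\le2n\operatorname{Var}z$.

In the second term, both $\phi$ and $\mathbf z$ are determined by $(F,W_\parallel,M)$. We may therefore replace $W_\perp$ by

$$\overline W=\mathbb E[W_\perp\mid F,W_\parallel,M].$$

The matrix $W_\perp$ is independent of $(F,W_\parallel)$. Fact 3(c), applied conditionally, gives $\mathbb E\|\overline W\|_F^2\le2S$.

Put $U_0=U-W_\perp\Gamma^{1/2}$, which is determined by $(F,W_\parallel)$. Since $M=M(U_0+W_\perp\Gamma^{1/2})$, the matrix $\overline W$ depends only on $(U_0,M)$. It is thus a function of $(U,W_\perp)$.

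The Gaussian vector $\mathbf z$ is uncorrelated with both $U$ and $W_\perp$, so it is independent of $\overline W$. Consequently,

$$\mathbb E\|\overline W^{\mathsf T}\mathbf z\|^2=\operatorname{Var}z\cdot\mathbb E\|\overline W\|_F^2\le2S\operatorname{Var}z.$$

By Cauchy–Schwarz, the two terms total at most $\kappa\|z_0\|(\sqrt{2n}+\sqrt{2S})$ in absolute value. ∎

*Proof of Theorem 14.* The final matrix is $A_T=\frac1{10}wv^{\mathsf T}+G/\sqrt b$, where $w$ and $G$ are standard Gaussian.

**The tail.** Project out $v$ on the right. This removes the spike, and it increases neither $\nu_2$ nor $\nu_\infty$ of the remaining stream. So it suffices to bound the stream without the spike.

With high probability, the matrix of each phase of each block has norm $O(\sqrt n)$, and so does $G/\sqrt b$. The masks cancel in completed blocks, so $\nu_\infty=O(\sqrt n)$. The stream is also a sum of three streams, each of which writes once every row of a matrix of norm $O(\sqrt{bn})$. So $\nu_2=O(\sqrt{bn})$. Inequality (1) proves part 1.

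**An accurate algorithm finds $\xi$.** Let $\widehat\xi$ be the projection onto the unit ball of

$$\frac{100}{bn}\widehat A^{\mathsf T}\widehat Ae_1-e_1.$$

With probability $1-o(1)$, we have $\|\xi\|=1+o(1)$, $v_1=1+o(1)$, $\|w\|^2=(1+o(1))bn$ and $\|G\|/\sqrt b\le3\sqrt n$. For small $c$ and large $C$, success then implies $\langle\widehat\xi,\xi\rangle\ge0.9$. In all cases $\langle\widehat\xi,\xi\rangle\ge-\|\xi\|$.

Let $\psi(\xi,\Psi)=\mathbb E[\widehat\xi\mid\xi,\Psi]$. On the admissible set this is smooth, being a bounded function integrated against a nondegenerate Gaussian density.

Let $\chi(\xi,\Psi)\in[0,1]$ be an $O(1)$-Lipschitz cutoff with compact support in the admissible set, equal to one when $\|\xi\|\le2$ and $\|\Psi\|\le0.3$. Then

$$\mathbb E[\chi\langle\psi,\xi\rangle]\ge\tfrac23\cdot0.9-\tfrac13-o(1)\ge\tfrac14. \tag{9}$$

**A small-memory algorithm cannot.** Let $\partial'_i$ be the derivative in $\Psi$ along the skew matrix $ve_i^{\mathsf T}-e_iv^{\mathsf T}$. Define

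$$D_i=\frac{\partial}{\partial\xi_i}+\frac1{200}\partial'_i.\qquad\text{Then}\qquad D_iB=\frac1{100}ve_i^{\mathsf T}.$$

By (8), $D_i\Sigma$ is the sum of two perturbations of the form in Lemma 15:

- $u=s_1$, $f=(s_2,s_3)$, $z_0=(v,-v)/100$ and $h=e_i$;
- $u=(s_1,s_2)$, $f=s_3$, $z_0=v/100$ and $h=(0,e_i)$.

By the product rule, $\sum_iD_i\psi_i$ is a sum of $2b$ terms, one for each block and each perturbation. For one such term, condition on the other blocks and on the algorithm's randomness. The memory after reading $U$ is a function $M(U)$, and $\widehat\xi$ is a function of $(M,F)$.

Apply Lemma 15 with $\kappa=9b$, taking $\phi=\widehat\xi$ in the first case and $\phi=(0,\widehat\xi)$ in the second. On the admissible set, this gives

$$\Big|\sum_iD_i\psi_i\Big|=O\big(b^2\sqrt{S+n}\big). \tag{10}$$

Gaussian integration by parts, in $\xi$ and in $\Psi$ respectively, gives

$$\sum_i\mathbb E\frac{\partial(\chi\psi_i)}{\partial\xi_i}=n\,\mathbb E[\chi\langle\psi,\xi\rangle],\qquad\sum_i\mathbb E\,\partial'_i(\chi\psi_i)=100n\,\mathbb E[\chi\,v^{\mathsf T}\Psi\psi].$$

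Since $\|\psi\|\le1$ and $\mathbb E\|\Psi v\|^2\le2/100$, the second expression has absolute value at most $15n$. Together with (9), this yields

$$\sum_i\mathbb E\,D_i(\chi\psi_i)\ge\frac n4-\frac{15n}{200}>\frac n6.$$

The derivatives of $\chi$ vanish outside an event of probability $e^{-\Omega(n)}$, so they contribute $o(1)$ to the left side. By (10), $n=O(b^2\sqrt{S+n})$. This proves part 2. ∎

**Corollary 16.** *Fix $p\in(2,\infty]$ and $\alpha\in(0,1)$. There is $c'>0$ such that any one-pass algorithm achieving*

$$\|\widehat A-A_T\|\le d^{c'}\tau_{1,p}(T)+d$$

*with probability $9/10$ on every stream needs $\Omega(d^{2-\alpha})$ bits. This holds even for polynomial-length streams of single-entry updates by $O(\log d)$-bit integers.*

*Proof.* Take $b=\lceil n^{\alpha/6}\rceil$ in Theorem 14, so that $d=(b+1)n$. Round the updates to multiples of $n^{-5}$. This changes the final matrix, $\nu_2$ and $\nu_\infty$ by $o(1)$.

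Next, present each row update entry by entry. The bound on $\nu_\infty$ changes by a constant factor. For $\nu_2$, consider any matrix $A$ written once in row-major order. Every time interval splits into a run of whole rows and $O(1)$ dyadic row segments of each length. Over disjoint segments of one length, $\sum X_I^{\mathsf T}X_I$ is at most a block-diagonal part of $A^{\mathsf T}A$, and $\sum X_IX_I^{\mathsf T}$ is at most the diagonal of $AA^{\mathsf T}$. Hence $\nu_2=O(\|A\|\log n)$, and the hard stream has $\tau_{1,p}=O(\sqrt n\,b^{1/p}\log n)$.

Scale by $n^5$ to obtain integers, which also makes the additive term $d$ negligible. For small $c'$, we have $d^{c'}b^{1/p}\log n=o(\sqrt b)$. The algorithm therefore meets the accuracy requirement in part 2 of Theorem 14, and

$$S=\Omega(n^2/b^4)=\Omega(d^2/b^6)=\Omega(d^{2-\alpha}).\qquad∎$$
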